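# Exact Tower Heights for Model Checking Graphical First-Order Query Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen proved that model checking on a graph-like set of first-order sentences of bounded arity is fixed-parameter tractable if the set has bounded thickness, and is hard otherwise. We ask how far the dependence of the running time on the sentence can be lowered. We answer this for all *graphical* sets: sets of equality-free prenex sentences that are specified by quantifier prefixes and graphs on the variables, with arbitrary quantifier-free parts. We define computable measures $\mathsf{thick}_0\ge\mathsf{thick}_1\ge\cdots$. If $h$ is the least index whose measure is bounded on the set, then the dependence on the sentence length $s$ can be made a tower of $h$ exponentials with $O(s)$ on top. Assuming $\mathsf{W[1]}\not\subseteq\mathsf{nu\text{-}FPT}$, the $O(s)$ cannot be improved to $o(s)$ when $h\ge1$, and no elementary dependence is possible when no such index exists. The classification carries over to the prenex members of every graph-like set of bounded arity and bounded thickness. Every height $h\ge2$, as well as non-elementary dependence, occurs for graph-like sets of thickness two. With no complexity assumption, we also determine to within one exponential the cost of rewriting a graphical set so that it uses a bounded number of variables.

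## 1. Introduction

A first-order sentence with few variables can be evaluated quickly on a large structure. A standard way to evaluate a query is therefore to rewrite it first, so that it uses few variables. Chen [2014] showed that this strategy accounts for all tractable *graph-like* sets of sentences of bounded arity. He defined a measure called *thickness* and gave an algorithm that rewrites a sentence of thickness $k$ into one with $k$ variables. He also proved that unbounded thickness makes model checking $\mathsf{W[1]}$-hard or $\mathsf{co\text{-}W[1]}$-hard.

That theorem treats the cost of rewriting as free. The algorithm passes between conjunctive and disjunctive normal form at each quantifier alternation, so the evident bound on this cost is a tower of exponentials of unbounded height. One may hope to do better by another method, or by accepting more variables and hence a larger polynomial in the size of the structure. In this article we determine when this is possible, and by how much.

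**Our results.** We work with the graphical sets that motivated Chen's definition. Given a set $\mathcal G$ of pairs consisting of a quantifier prefix and a graph on its variables, let $\mathrm{FO}(\mathcal G)$ contain the equality-free prenex sentences that have one of these prefixes and whose atoms respect the accompanying graph. We attach to each pair a sequence of numbers $\mathsf{thick}_0\ge\mathsf{thick}_1\ge\cdots$. The first is the number of variables, and the limit is the analogue of thickness.

Write $\exp_h$ for a tower of $h$ exponentials and $s$ for the length of the sentence. Our main theorem (Theorem 4.1) gives a dichotomy for every $h\ge0$.

- If $\mathsf{thick}_h$ is bounded on $\mathcal G$, then model checking on $\mathrm{FO}(\mathcal G)$ takes time $\exp_h(O(s))$ times a polynomial.
- Otherwise, even time $\exp_{h+1}(o(s))$ times a polynomial is impossible, unless $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$.

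The complexity assumption is the one Chen uses for arbitrary sets. Under it, the optimal dependence is polynomial, or a tower of a definite height with a linear top, or not elementary. The height is not determined by the number of alternations, nor by the graph together with the quantifier of each variable (Example 3.4).

The lower bound transfers to graph-like sets of bounded arity. When the thickness is bounded, it is matched on their prenex members (Theorem 4.3). We do not classify the non-prenex members in general. We do exhibit graph-like sets of thickness two that realize every height $h\ge2$, and one that admits no elementary dependence (Theorem 7.1).

For rewriting into boundedly many variables, we prove a lower bound that is one exponential weaker but needs no assumption (Theorem 4.4). In particular, the blow-up in Chen's rewriting is unavoidably non-elementary at thickness two, however large a fixed number of variables is allowed.

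**Our approach.** Two variables that never share an atom can still interact. A short formula can compare long strings held by them, using a later variable to point at one bit position. The position is an exponentially shorter string, which must in turn be passed along, and so on. We record in a graph $G_h$ the pairs of variables that can be compared with $h$ levels of such pointers, and $\mathsf{thick}_h$ measures this graph.

The same graphs drive the algorithm. It does not work through the prefix one alternation at a time. It rewrites the whole sentence in rounds, each of which costs one exponential and removes all interactions outside the next graph.

**Related work.** Chen and Dalmau [2012] classified the graphical sets in which only one connective is allowed. There the tractable cases are solvable in polynomial time. Adler and Weyer [2012] gave an earlier fixed-parameter algorithm for general first-order sentences, based on stratified treewidth. Chen and Mengel [2024] and Chen, Mogavero and Thompson [2026] study how small the number of variables can be made, using rules that do not multiply formulas out.

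The closest lower bounds are those of Berkholz and Chen [2019]. They show that rewriting existential positive sentences into positive sentences with boundedly many variables can require exponential size. From them we borrow the route from formula size to circuit size, and Lemma 3.6 is a nested form of their case split over subformulas.

Towers are better understood when the structures are restricted. Frick and Grohe [2004] proved a conditional non-elementary lower bound on trees. Gajarský et al. [2024] study which sparse classes admit elementary dependence, and Lokshtanov et al. [2026] relate the tower in Courcelle's theorem to the quantifier structure. The idea of comparing very large numbers with short formulas is due to Stockmeyer [1974], and is central to the work of Frick and Grohe. Our encoding of cliques in grids follows Grohe, Schwentick and Segoufin [2001].

## 2. Preliminaries

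We write $[n]=\{1,\dots,n\}$, $\exp_0(s)=s$ and $\exp_{h+1}(s)=2^{\exp_h(s)}$. We put $\lg n=\max\{2,\lceil\log_2n\rceil\}$ and let $\lg^{(i)}$ denote its $i$-fold iterate. For fixed $i$ and large $n$ we have $\lg^{(i)}n=\lceil\log_2^{(i)}n\rceil$, and hence

$$\exp_i(\lg^{(i)}n-1)\le n. \tag{1}$$

### 2.1 First-order logic

Signatures are relational, equality is not built in, and structures are finite and nonempty. A *literal* is an atom or a negated atom. The *length* $|\phi|$ counts symbols, with each variable or relation symbol counting as one. The *width* of a formula is the largest number of free variables in a subformula. A sentence of width $w$ can be renamed to use $w$ variables, and can be evaluated in polynomial time for fixed $w$ [Vardi 1995].

Following Chen [2014], a set of sentences is *graph-like* if it is closed under replacing individual occurrences of relation symbols by other symbols, and under the following equivalences, applied to subformulas in either direction:

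- $(\alpha)$ associativity and commutativity;
- $(\beta)$ distribution of $\exists$ over $\vee$ and of $\forall$ over $\wedge$;
- $(\gamma)$ $\exists x(\phi\wedge\psi)\equiv(\exists x\phi)\wedge\psi$ for $x\notin\mathsf{free}(\psi)$, and its dual, where $\phi$ may be absent;
- $(\delta)$ the two distributive laws for $\wedge$ and $\vee$;
- $(\epsilon)$ De Morgan's laws.

Chen uses these rules to turn a sentence into a positive combination of *organized* formulas. These are the literals and the formulas $\exists v\bigwedge_i\phi_i$ and $\forall v\bigvee_i\phi_i$ in which each $\phi_i$ is organized and has $v$ free. He then renames bound variables apart and merges directly nested quantifiers of the same type. Each resulting quantified subformula has a hypergraph, whose edges are its own set of free variables and those of its members. The *thickness* is one plus the largest treewidth of these hypergraphs.

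### 2.2 Prefixed graphs

A *prefixed graph* $(P,G)$ consists of a prefix $P=Q_1X_1\cdots Q_qX_q$ and a graph $G$ on $V=X_1\cup\dots\cup X_q$. The blocks $X_j$ are nonempty and disjoint, and the quantifiers $Q_j$ alternate. A variable $x\in X_j$ has *level* $\mathsf{lev}(x)=j$. We use $X_{\ge j}$, $X_{>j}$ and so on for unions of blocks.

The set $\mathrm{FO}(P,G)$ contains the sentences $P\mu$ such that $\mu$ is a positive combination of literals and any two distinct variables in a literal are adjacent in $G$. A *graphical set* is a union $\mathrm{FO}(\mathcal G)=\bigcup_{(P,G)\in\mathcal G}\mathrm{FO}(P,G)$. The *graph of* $P\mu$ joins two variables when they share a literal.

We use the excluded grid theorem: for each $k$, every graph of sufficiently large treewidth has the $k\times k$ grid as a minor [Robertson and Seymour 1986].

### 2.3 Parameter dependence

A set $\Phi$ of sentences *admits dependence* $F(s)$ if some algorithm, given $\phi\in\Phi$ and a structure $\mathbf B$, decides whether $\mathbf B\models\phi$ in time $F(|\phi|)\cdot N^c$. Here $N$ is the input length and $c$ is a constant. A dependence is *elementary* if it is bounded by $\exp_h(s)$ for some $h$.

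The inclusion $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$ holds if there is a constant $c$ such that, for each fixed $k$, the $k$-clique problem is solvable in time $O(n^c)$.

## 3. Graded thickness

In this section we define the measures $\mathsf{thick}_h$ and show that they bound the width attainable at a cost of $h$ exponentials. Fix a prefixed graph $(P,G)$. The letter $H$ denotes a graph on $V$ that contains $G$.

**Definition 3.1.** A *cluster* of $H$ of *level* $j$ is a connected component $K$ of $H[X_{\ge j}]$ that meets $X_j$. Its quantifier is $Q_j$, and $\mathsf{top}(K)=K\cap X_j$. We write $N_H(K)$ for the set of $H$-neighbors of $K$ outside $K$, and define $N_G(K)$ likewise. Thus $N_G(K)\subseteq N_H(K)\subseteq X_{<j}$.

The *torso* of $K$ is a graph on $\mathsf{top}(K)\cup N_H(K)$. Two vertices are adjacent in it if both lie in $N_H(K)$, or if they are joined by a path in $H$ all of whose inner vertices, if any, lie in $X_{>j}$. We define $\mathsf{sw}(P,H)$ as one plus the largest treewidth of a torso.

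The quantity $\mathsf{sw}$ is modeled on Chen's local thickness and on Adler and Weyer's stratified treewidth. The new ingredient is the sequence of graphs to which we apply it.

**Definition 3.2.** The graph $H^+$ consists of the edges of $G$ and all pairs $ux$, with $u\ne x$ and $\mathsf{lev}(u)\le\mathsf{lev}(x)$, such that

$$u,x\in N_G(L)\ \text{ for some cluster $L$ of $H$ whose quantifier differs from that of $x$.}$$

Let $G_0$ be the complete graph on $V$, let $G_{h+1}=G_h^+$, and define

$$\mathsf{thick}_h(P,G)=\mathsf{sw}(P,G_h).$$

The *height* of a set $\mathcal G$ is the least $h$ such that $\mathsf{thick}_h$ is bounded on $\mathcal G$. It is $\infty$ if there is no such $h$.

Note that the cluster $L$ is taken in $H$, while its neighborhood is taken in $G$. Each $G_h$ is computable in polynomial time. Exchanging $\exists$ and $\forall$ throughout $P$ changes none of these graphs, so we may argue by duality.

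**Proposition 3.3.**

1. $\mathsf{thick}_0(P,G)=|V|$.
2. $\mathsf{thick}_h(P,G)$ does not increase when $h$ is increased or when edges of $G$ are deleted.
3. $\mathsf{thick}_h(P,G)=\mathsf{sw}(P,G)$ for $h\ge q$.

*Proof.* For (1), the torso of the cluster $X_q$ of $G_0$ is the complete graph on $V$.

For (2), suppose that $G'\subseteq G$, $H'\subseteq H$ and $G'\subseteq H'$. Each cluster $K'$ of $H'$ lies in a cluster $K$ of $H$ of the same level. We have $N_{G'}(K')\subseteq N_G(K)$, and the torso of $K'$ is a subgraph of the torso of $K$. So $\mathsf{sw}$ is monotone in $H$, and $H^+$ is monotone in both $G$ and $H$. Since $G_1\subseteq G_0$, the claim follows by induction.

For (3), call a pair $ux$ with $\mathsf{lev}(u)\le\mathsf{lev}(x)$ *realized* if a path in $G$ joins $u$ to $x$ with all inner vertices of level above $\mathsf{lev}(x)$. We claim that each edge of $G_h$ with an end of level above $q-h$ is realized. This is vacuous for $h=0$. An edge $ux$ of $G_{h+1}\setminus G$ with $\mathsf{lev}(x)\ge q-h$ comes from a cluster $L$ of $G_h$ of level above $\mathsf{lev}(x)$. The edges inside $L$ are realized by induction, and hence so is $ux$. For $h\ge q$ all edges of $G_h$ are thus realized, so $G_h$ and $G$ have the same clusters, neighborhoods and torsos. ∎

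**Example 3.4.** Let $G$ consist of $k$ disjoint paths $x_{i,1},\dots,x_{i,d}$, where $i\in[k]$. Let $x_{i,j}$ be existential for odd $j$ and universal for even $j$.

First take the prefix with blocks $X_j=\{x_{1,j},\dots,x_{k,j}\}$. We call this the *$(k,d)$-comb*. If $j\ge2$ and $X_j$ is a clique of $G_h$, then $X_j$ lies in one cluster $L$ of level $j$, and $X_{j-1}\subseteq N_G(L)$. So $X_{j-1}$ is a clique of $G_{h+1}$. It follows that $X_1$ is a clique of $G_{d-1}$, and $\mathsf{thick}_{d-1}\ge k$. On the other hand, $\mathsf{thick}_d=\mathsf{sw}(P,G)\le2$. For fixed $d$, the set of these combs has height $d$.

Now let $d$ be even, and quantify the same paths one after another. Then every cluster of $G_0$ has at most one $G$-neighbor, so $G_1=G$ and $\mathsf{thick}_1\le2$. The set of these prefixed graphs has height $1$, although it has unboundedly many alternations.

**Theorem 3.5.** Given $h\ge0$ and $\phi\in\mathrm{FO}(P,G)$, one can compute an equivalent sentence of width at most $\mathsf{thick}_h(P,G)$ and of length $\exp_h(O(|\phi|))$. For $h\ge1$, the time needed is $\exp_h(O(|\phi|))$ times a polynomial in the input length. The implied constants are absolute.

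We prove this by passing through a class of formulas for each graph $G_h$. The *$H$-formulas* are generated as follows.

- The constants $\mathsf{true}$ and $\mathsf{false}$ are $H$-formulas, as is each literal whose variables form a clique of $G$.
- Finite conjunctions and disjunctions of $H$-formulas are $H$-formulas.
- Let $K$ be a cluster of $H$ of level $j$. Let $\theta$ be an $H$-formula that quantifies only at levels above $j$ and has $\mathsf{free}(\theta)\subseteq\mathsf{top}(K)\cup N_H(K)$. Then $Q_j\,\mathsf{top}(K)\,\theta$ is an $H$-formula, *with cluster* $K$.

Every sentence in $\mathrm{FO}(P,G)$ is a $G_0$-formula. An $H$-formula is *tight* if each quantified subformula has the form $\exists\,\mathsf{top}(K)\bigwedge_i\psi_i$ or $\forall\,\mathsf{top}(K)\bigvee_i\psi_i$, where each $\mathsf{free}(\psi_i)$ is a clique in the torso of $K$. Literals and quantified formulas are called *basic*. We write $\beta(\theta)$ for the number of occurrences of basic subformulas in $\theta$.

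Let $\chi$ be a quantified $H$-formula with cluster $K$. A basic occurrence inside $\chi$ is *foreign* to $\chi$ if it is a literal with no variable in $K$, or a quantified formula whose cluster is disjoint from $K$.

A foreign occurrence has no free variable in $K$. Indeed, a cluster of higher level that is disjoint from $K$ has no $H$-neighbor in $K$. Moreover, the quantifiers of $\chi$ above a *maximal* foreign occurrence have clusters that meet $K$, and hence lie in $K$. So these quantifiers bind none of its free variables.

The *exposed* occurrences of an $H$-formula $\theta$ form the least set $E$ that contains the maximal basic occurrences in $\theta$ and, with each quantified $\chi$, the maximal occurrences foreign to $\chi$. By the previous paragraph, no quantifier of $\theta$ above an exposed occurrence binds one of its free variables.

For $T\subseteq E$ and $\chi\in E$, form $\chi^T$ by replacing each maximal foreign occurrence in $\chi$ by $\mathsf{true}$ if it is in $T$, and by $\mathsf{false}$ otherwise. For a literal, $\chi^T=\chi$. Say that $T$ *satisfies* $\theta$ if the same replacement, applied to the maximal basic occurrences in $\theta$, yields the value true.

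**Lemma 3.6.** With this notation, the following hold.

1. $\theta$ is equivalent to $\bigvee_T\bigwedge_{\chi\in T}\chi^T$, where $T$ ranges over the sets that satisfy $\theta$.
2. If $\chi\in E$ has cluster $K$, then $\chi^T$ is an $H$-formula with cluster $K$, and $\mathsf{free}(\chi^T)\subseteq\mathsf{free}(\theta)\cap N_G(K)$.
3. The numbers $\beta_\chi=\beta(\chi^T)$ do not depend on $T$, and $\sum_{\chi\in E}\beta_\chi=\beta(\theta)$.

*Proof.* For (1), fix an assignment to $\mathsf{free}(\theta)$, and let $T^*$ be the set of exposed occurrences that are true under it. Each $\chi^{T^*}$ has the same truth value as $\chi$, and $T^*$ satisfies $\theta$ exactly when $\theta$ is true. So if $\theta$ is true, then $T^*$ gives a true disjunct.

Conversely, let $T$ give a true disjunct. The formulas are monotone in the replaced occurrences. Induction from the innermost exposed occurrences outward therefore shows $T\subseteq T^*$. Hence $T^*$ satisfies $\theta$.

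For (2), replacing subformulas by constants creates no free variables. Each literal left in $\chi^T$ has a variable in $K$, so all of its variables lie in $K\cup N_G(K)$. No variable of $K$ is free in $\chi$.

For (3), each basic occurrence survives in exactly one $\chi^T$, namely the one for the innermost exposed $\chi$ that contains it. ∎

An *$\exists$-piece* is a tight $H^+$-formula of one of three kinds:

- (a) a literal;
- (b) an existentially quantified formula;
- (c) a formula whose free variables lie in $N_G(L)$ for some universal cluster $L$ of $H$.

We define *$\forall$-pieces* dually.

**Lemma 3.7.** Let $\theta$ be an $H$-formula, and put $\beta=\beta(\theta)$. Then $\theta$ is equivalent to a disjunction of at most $2^\beta$ conjunctions of $\exists$-pieces, with at most $\beta2^\beta$ occurrences of literals in total. This formula has no new free variables, and quantifies only at levels where $\theta$ does. The dual statement also holds.

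*Proof.* We prove both statements together by induction on $\beta$. The case $\beta=0$ is trivial, and by duality it suffices to treat the first statement.

Fix $T\subseteq E$ and $\chi\in T$. We claim that $\chi^T$ is equivalent to a disjunction of at most $2^{\beta_\chi-1}$ conjunctions of $\exists$-pieces, with at most $\beta_\chi2^{\beta_\chi-1}$ literals, and with no new free variables or quantified levels. This is clear for a literal.

*Existential case.* Let $\chi^T=\exists Y\theta'$, where $Y$ is the top of a cluster of level $j$. Apply the induction hypothesis to $\theta'$, which has $\beta(\theta')=\beta_\chi-1$, and distribute $\exists Y$ over the disjunction. Consider one resulting formula $\exists Y\bigwedge_i\psi_i$. The pieces $\psi_i$ quantify only at levels above $j$. Their free variables have level at most $j$, and those of level $j$ lie in $Y$.

Suppose that a piece has a free variable $x\in Y$ and another free variable $u$. Then $u$ and $x$ are joined by a path in $H^+$ whose inner vertices lie in $X_{>j}$:

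- for kind (a), they are adjacent in $G$;
- for kind (b), they are both neighbors of a cluster of $H^+$ of level above $j$;
- for kind (c), they are adjacent by the definition of $H^+$, since $x$ is existential and $\mathsf{lev}(u)\le\mathsf{lev}(x)$.

So all free variables of level $j$ of the piece lie in one cluster $K'$ of $H^+$ of level $j$, and its other free variables lie in $N_{H^+}(K')$. Together they form a clique in the torso of $K'$. Assign the piece to $K'$.

The formula $\exists Y\bigwedge_i\psi_i$ is now equivalent to the conjunction of the unassigned pieces and of the formulas

$$\exists\,\mathsf{top}(K')\bigwedge\{\psi_i:\psi_i\text{ is assigned to }K'\},$$

one for each $K'$ that receives a piece. These formulas are $\exists$-pieces of kind (b). No literal was duplicated, so the claim holds.

*Universal case.* Let $\chi$ have a universal cluster $L$. The dual of the existential case rewrites $\chi^T$ as a conjunction of disjunctions of $\forall$-pieces, with the required number of literals. This is a tight $H^+$-formula. By Lemma 3.6(2), its free variables lie in $N_G(L)$. It is therefore a *single* $\exists$-piece, of kind (c). This proves the claim.

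Now multiply out $\bigwedge_{\chi\in T}\chi^T$. By the claim and Lemma 3.6(3), we obtain at most $\prod_{\chi\in E}2^{\beta_\chi-1}=2^{\beta-|E|}$ conjunctions. They contain at most $\sum_{\chi\in E}\beta_\chi2^{\beta-|E|}=\beta2^{\beta-|E|}$ literals. There are at most $2^{|E|}$ sets $T$, so Lemma 3.6(1) completes the proof. ∎

*Proof of Theorem 3.5.* For $h=0$, output $\phi$. Otherwise apply Lemma 3.7 with $H=G_0,\dots,G_{h-1}$ in turn. This yields a tight $G_h$-formula equivalent to $\phi$.

We bound the cost of one round. Simplify constants away, and drop connectives with a single argument, as they arise. This can only remove free variables. A resulting formula with $\lambda\ge1$ literals has length $O(\lambda|\phi|)$, because each variable is quantified at most once on a branch. So if the input to the round has length at most $s$, where $s\ge|\phi|$, then its output has length $O(s^22^s)$.

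The procedure makes at most $4^\beta$ recursive calls. This follows by induction, since $1+2^{|E|}\,|E|\,4^{\beta-|E|}\le4^\beta$ for $\beta\ge1$. Both the output length and the time of a round are thus at most $2^{cs}$, for an absolute constant $c\ge2$. Since $2c\cdot2^{cs}\le2^{2cs}$, after $h$ rounds they are at most $\exp_h(2c|\phi|)$.

It remains to reduce the width, which we do by variable elimination, as in Kolaitis and Vardi [2000] and Chen [2014]. Consider a subformula $\exists\,\mathsf{top}(K)\bigwedge_i\psi_i$; universal subformulas are dual. The set $N_{G_h}(K)$ is a clique in the torso of $K$, so the torso has an optimal elimination ordering in which this clique is eliminated last. Such an ordering can be found in time $2^{O(|V|)}$.

Eliminate the variables of $\mathsf{top}(K)$ in this order, each time quantifying only the conjunction of the members in which the variable is free. Each $\mathsf{free}(\psi_i)$ is a clique of the torso, so each formula created has at most $\mathsf{thick}_h(P,G)$ free variables. The same bound holds for the formulas $\psi_i$ and for their subformulas reached through connectives alone. Doing this for every quantified subformula changes the length by at most a constant factor. ∎

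## 4. Graphical and graph-like queries

We now state the classification. Its lower bounds all rest on Theorem 6.1, which the next two sections establish.

**Theorem 4.1 (Main theorem).** Let $\mathcal G$ be a set of prefixed graphs, and let $h\ge0$.

1. If $\mathsf{thick}_h$ is bounded on $\mathcal G$, then $\mathrm{FO}(\mathcal G)$ admits dependence $\exp_h(O(s))$.
2. Otherwise, $\mathrm{FO}(\mathcal G)$ does not admit dependence $\exp_{h+1}(o(s))$, unless $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$.

*Proof.* For (1), apply Theorem 3.5 to the input sentence and its own graph. By Proposition 3.3(2), the result has bounded width. Evaluate it bottom-up.

For (2), suppose that such an algorithm exists, and fix $k$. Theorem 6.1 maps each $n$-vertex instance of $k$-clique, in time $O(n^C)$, to a model checking instance whose sentence has length $O(\lg^{(h+1)}n)$. The exponent $C$ does not depend on $k$. By (1) of Section 2, the factor $\exp_{h+1}(o(s))$ is at most $n$ for large $n$. Hence $k$-clique is solvable in polynomial time with an exponent independent of $k$. ∎

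**Corollary 4.2.** Assume $\mathsf{W[1]}\not\subseteq\mathsf{nu\text{-}FPT}$, and let $\mathcal G$ have height $\eta$.

- If $\eta=0$, then model checking on $\mathrm{FO}(\mathcal G)$ takes polynomial time.
- If $1\le\eta<\infty$, then $\mathrm{FO}(\mathcal G)$ admits dependence $\exp_\eta(O(s))$ but not $\exp_\eta(o(s))$.
- If $\eta=\infty$, then $\mathrm{FO}(\mathcal G)$ admits no elementary dependence.

For a graph-like set $\Psi$, let $\Psi^{\mathrm{pre}}$ consist of its members $P\mu$ such that $\mu$ is a positive combination of literals and each variable of $P$ is quantified once and occurs in $\mu$. Call such a member *mixed* if $\mu$ contains both $\wedge$ and $\vee$. Let $\mathcal G(\Psi)$ be the set of pairs consisting of the prefix and the graph of a mixed member.

**Theorem 4.3.** Let $\Psi$ be a graph-like set of bounded arity and bounded thickness, and let $h\ge0$.

1. If $\mathsf{thick}_h$ is bounded on $\mathcal G(\Psi)$, then $\Psi^{\mathrm{pre}}$ admits dependence $\exp_h(O(s))$.
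2. Otherwise, neither $\Psi^{\mathrm{pre}}$ nor $\Psi$ admits dependence $\exp_{h+1}(o(s))$, unless $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$.

*Proof.* The mixed members are covered by Theorem 4.1(1). On any other member of $\Psi^{\mathrm{pre}}$, Chen's rewriting never uses distributivity and duplicates only quantifiers. It therefore runs in polynomial time when the thickness is bounded. This gives (1). Part (2) follows from Theorem 6.1 exactly as above. ∎

For the unconditional bound, we use the following consequence of the lower bound of Rossman [2010]. For each $d$ there is a $k$ such that no family of unbounded fan-in Boolean circuits of size $O(n^d)$ and depth $O((\log n)^{1/3})$ decides $k$-clique on $n$-vertex graphs for all large $n$. (His bound is $\omega(n^{k/4})$, for depth up to $k^{-2}\log n/\log\log n$.)

**Theorem 4.4.** Let $h\ge1$, and let $\mathsf{thick}_h$ be unbounded on $\mathcal G$. Let $\Phi=\mathrm{FO}(\mathcal G)$, or let $\Phi$ be a graph-like set of bounded arity with $\mathcal G(\Phi)=\mathcal G$. Then for each $w$ there is an $\varepsilon>0$ such that the following holds for infinitely many $s$. Some sentence in $\Phi$ of length at most $s$ is not equivalent, on finite structures, to any first-order sentence of width at most $w$ and length at most $\exp_h(\varepsilon s)$.

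*Proof.* Choose $k$ as above for $d=3w+4$, and take the sentences $\phi_n$ of Theorem 6.1. Suppose that $\phi_n$ has an equivalent $\psi_n$ of width at most $w$ and length at most $(\log n)^{1/3}$.

Form a circuit with a gate for each subformula of $\psi_n$ and each assignment to its free variables in the universe given by Theorem 6.1(3). Each atomic gate is a constant, an edge bit or a negated edge bit. The circuit, or its negation, decides $k$-clique. It has $O(n^{3w+4})$ wires and depth $O((\log n)^{1/3})$. So, for infinitely many $n$, no such $\psi_n$ exists.

Put $m=\lg^{(h+1)}n$ and $s=cm$, where $|\phi_n|\le cm$. For large $n$ we have $\log_2n\ge\exp_h(m-1)$, and hence $(\log_2n)^{1/3}\ge\exp_h(m/4)$. Take $\varepsilon=1/(4c)$. ∎

Consequently, $\mathrm{FO}(\mathcal G)$ can be rewritten into bounded width with elementary blow-up if and only if $\mathcal G$ has finite height. At a finite height $\eta\ge2$, blow-up $\exp_\eta(O(s))$ suffices and blow-up $\exp_{\eta-1}(o(s))$ does not.

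## 5. Links

This section shows that the edges of $G_h$ can be simulated by very short formulas that respect $G$. Fix $(P,G)$. Constants may depend on $(P,G)$ and $h$, but not on $n$.

It is convenient to use each variable many times. A *copy* of $x\in V$ is a new variable $a$ with a nonempty finite domain $D_a$. It inherits the level and the quantifier of $x$. A *test* is an arbitrary unary relation applied to a copy, or an arbitrary binary relation applied to copies of two variables adjacent in $G$.

A *scheme* is built from tests by $\wedge$, $\vee$ and quantification, subject to three conditions:

- each copy is quantified at most once, with its own quantifier and over its own domain;
- a bound copy occurs only in the scope of its quantifier;
- the levels of the quantifiers do not decrease along any branch.

The *size* of a scheme is its number of tests. Its *load* is the maximum, over $x\in V$, of the product of the domain sizes of the bound copies of $x$.

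**Lemma 5.1.** Let $\gamma_1,\dots,\gamma_p$ be schemes of load at most $M$ whose bound copies have level at least $j$.

1. Each $\gamma_i$ is equivalent to a scheme $Q_jX_j\cdots Q_qX_q\,\mu_i$ of the same size. Here $\mu_i$ is quantifier-free, and each variable in $X_{\ge j}$ stands for a single copy with domain $[M]$.
2. If $Q_j=\forall$, then $\bigwedge_i\gamma_i$ is equivalent to a scheme of load at most $pM$ whose bound copies have level at least $j$. Its size is $p$ plus the sum of the sizes of the $\gamma_i$.

*Proof.* For (1), move the quantifiers to the front, level by level. Merge the bound copies of each variable into one copy that ranges over the product of their domains. Then pull the tests back along a surjection from $[M]$ onto this product. A binary test involves copies of two distinct adjacent variables, so it remains a test.

For (2), let $t$ be a further copy of a variable in $X_j$, with domain $[p]$. Use

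$$\forall t\;Q_jX_j\cdots Q_qX_q\bigwedge_{i\in[p]}(t\ne i\vee\mu_i).\qquad\text{∎}$$

In particular, give each test its own relation symbol. A scheme with no free copies then becomes a sentence in $\mathrm{FO}(P,G)$ together with a structure on $[M]$.

Let $a,b$ be copies of distinct variables $u,x$ with $\mathsf{lev}(u)\le\mathsf{lev}(x)$, and let $f:D_a\to[n]$ and $g:D_b\to[n]$. The corresponding *$n$-link* is the statement

$$f(a)=g(b)\ \text{ if $x$ is existential},\qquad f(a)\ne g(b)\ \text{ if $x$ is universal}.$$

A path is *late* if each inner vertex has level at least that of both ends.

**Lemma 5.2.** For each $h\ge0$ there is a constant $c$ such that the following hold for all $n\ge2$, with $m=\lg^{(h+1)}n$.

1. Each $n$-link between copies of the ends of an edge of $G_h$ is expressed by a scheme of size at most $cm$ and load at most $(\lg n)^c$. Its bound copies have level above both ends.
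2. Let $\pi$ be a late path in $G_h$, and let $a,b$ be copies of its two ends, in either order. Each $n$-link between them is expressed by a scheme of size at most $cm$ and load at most $n^2(\lg n)^c$. If the edge of $\pi$ at the end copied by $b$ belongs to $G$, then the same is true of each statement $R(f(a),b)$ with $f:D_a\to[n]$ and $R\subseteq[n]\times D_b$.

   The bound copies have level at least the least level of an inner vertex of $\pi$. If there is no inner vertex, they have level above both ends.

*Proof.* Encode the elements of $[n]$ by $\lg n$ bits.

*Part (1) for $h=0$.* We have

$$f(a)=g(b)\iff\bigwedge_{i\in[\lg n]}\ \bigvee_{e\in\{0,1\}}\big(\mathrm{bit}_if(a)=e\ \wedge\ \mathrm{bit}_ig(b)=e\big).\tag{2}$$

This uses $4\lg n$ unary tests and no quantifiers. Its negation expresses inequality.

*Part (1) for $h$ implies part (2) for $h$.* We use induction on the number of inner vertices. If there are none, a link is given by part (1), and $R(f(a),b)$ is a single test.

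Otherwise, split $\pi$ at an inner vertex of least level. Both halves are late, and the splitting vertex has level at least that of the other end of each half. Suppose that this vertex is existential. For any $S\subseteq[n]^2$, take a copy $y=(y_1,y_2)$ of it with domain $[n]^2$. Then

$$S(f(a),g(b))\iff\exists y\,\big(f(a)=y_1\wedge g(b)=y_2\wedge S(y_1,y_2)\big).$$

The two equalities are links along the two halves, and $S(y_1,y_2)$ is a unary test. This covers both kinds of link. Similarly, with a copy $y$ that has domain $[n]$,

$$R(f(a),b)\iff\exists y\,\big(f(a)=y\wedge R(y,b)\big),$$

and induction applies to both conjuncts. If the splitting vertex is universal, replace $\exists$, $=$ and $\wedge$ on the right-hand sides by $\forall$, $\ne$ and $\vee$.

The conditions on levels are preserved. In total we use at most one scheme from part (1) for each edge of $\pi$, and $O(|V|)$ further tests. We add one copy, with at most $n^2$ values, of each inner vertex. The inner vertices are distinct, so the bounds follow after increasing $c$.

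*Part (2) for $h$ implies part (1) for $h+1$.* Let $ux$ be an edge of $G_{h+1}$ with $\mathsf{lev}(u)\le\mathsf{lev}(x)$, and let $a,b$ be copies of $u,x$. If the edge is in $G$, the link is a single test. Otherwise, by duality, assume that $x$ is existential. Then $u,x\in N_G(L)$ for a universal cluster $L$ of $G_h$.

Choose a vertex in $\mathsf{top}(L)$, and let $z$ be a copy of it with domain $[\lg n]$. From this vertex there are paths in $G_h$ to $u$ and to $x$ whose inner vertices lie in $L$ and whose last edges lie in $G$. These paths are late. So part (2), with $\lg n$ in place of $n$, expresses the statements $\mathrm{bit}_zf(a)=e$ and $\mathrm{bit}_zg(b)=e$.

Substitute these four schemes into the right-hand side of (2), with $\forall z$ in place of $\bigwedge_i$. The size is at most $4c\lg^{(h+2)}n$. The load is at most

$$\lg n\cdot\big((\lg n)^2(\lg\lg n)^c\big)^4\le(\lg n)^{4c+9}.$$

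All bound copies have level at least that of $L$, which is above $\mathsf{lev}(x)$. ∎

## 6. Hardness

**Theorem 6.1.** Let $h\ge0$, and let $\mathsf{thick}_h$ be unbounded on $\mathcal G$. Let $\Phi=\mathrm{FO}(\mathcal G)$, or let $\Phi=\Psi^{\mathrm{pre}}$ for a graph-like set $\Psi$ of bounded arity with $\mathcal G(\Psi)=\mathcal G$.

There is a constant $C$ with the following property. For each $k\ge2$ there are sentences $\phi_n\in\Phi$ of length $O(\lg^{(h+1)}n)$, and structures $\mathbf B_\Gamma$ for the graphs $\Gamma$ on $[n]$, such that:

1. either $\mathbf B_\Gamma\models\phi_n$ holds exactly for the graphs that have a $k$-clique, or it holds exactly for those that do not;
2. $(\phi_n,\mathbf B_\Gamma)$ is computable from $\Gamma$ in time $O(n^C)$;
3. the universe of $\mathbf B_\Gamma$ depends only on $n$ and has $O(n^3)$ elements, and the membership of each tuple in each relation depends on the adjacency of at most one fixed pair of vertices of $\Gamma$.

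The constants implied by $O(\cdot)$ may depend on $k$.

For the graph-like case we need to know that one mixed sentence can simulate every sentence on its prefixed graph.

**Lemma 6.2.** Let $P\mu$ be a mixed member of a graph-like set $\Psi$ of arity at most $r$, and let $G$ be its graph. Let $P\nu\in\mathrm{FO}(P,G)$ have only unary and binary atoms. Then there is a sentence $P\nu'\in\Psi^{\mathrm{pre}}$ of length $O(|\mu||\nu|+|P|)$ with the following property. Each structure $\mathbf B$ can be converted to a structure $\mathbf B'$ on the same universe such that $\mathbf B\models P\nu$ if and only if $\mathbf B'\models P\nu'$. Each relation of $\mathbf B'$ has arity at most $r$, and is either empty, full, or defined by one literal over $\mathbf B$.

*Proof.* By $(\alpha)$ and duality, assume that $\mu=A\wedge(A'\vee A'')$, and put $D=A\wedge A'$. Using $(\alpha)$ and $(\delta)$, we derive

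$$\mu\ \to\ D\vee(A''\wedge A)\ \to\ (D\vee A'')\wedge(D\vee A)\ \to\ W\vee\big((D\vee A'')\wedge A\big),$$

where $W=D\wedge(A''\vee D)$. Let $W'=D\vee(A''\wedge D)$. Both $W$ and $W'$ contain every literal of $\mu$. Moreover,

$$W\ \to\ (D\wedge A'')\vee(D\wedge D)\ \to\ W'\wedge W',$$

and dually $W'\to W\vee W$.

So from either of $W,W'$ we can, in at most two such expansions, obtain two copies joined by whichever connective we choose. At most one spare copy is created. Following the syntax tree of $\nu$, we derive a formula with $O(|\nu|)$ copies of $W$ and $W'$, in which one copy is designated for each literal occurrence of $\nu$. By replacement, give every atom occurrence its own relation symbol. Call the result $\nu'$.

The literals of $\nu'$ can now be interpreted independently. By making literals constantly true or false, we can give each spare subformula the value that is neutral for the connective above it. In the same way, we can make each designated copy equivalent to any one of its literals. By the definition of $G$, each literal of $\nu$ has its variables among those of some literal of $\mu$. Choose that literal in the designated copy, and interpret it so that it is equivalent to the literal of $\nu$. ∎

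*Proof of Theorem 6.1.* Fix $k$, and choose $(P,G)\in\mathcal G$ with $\mathsf{thick}_h(P,G)$ sufficiently large. Let $K$ be a cluster of $G_h$ whose torso has maximum treewidth. We define a set $U$ of variables with a common quantifier, and a graph $J$ on $U$.

- If $|N_{G_h}(K)|\ge2k^2$, let $U$ consist of $k^2$ of these neighbors that have the same quantifier, and let $J$ be complete. Any two members of $U$ are joined by a path that has inner vertices, all of them in $K$.
- Otherwise, let $U=\mathsf{top}(K)$, and let $J$ be the torso of $K$ restricted to $U$. Fewer than $2k^2$ vertices were deleted, so $J$ still has large treewidth.

In both cases $J$ has a $k\times k$ grid minor; in the second case this is by the excluded grid theorem. By duality, assume that the variables in $U$ are existential. (In the dual case we negate the final scheme, which gives the second alternative in (1).) Let $i$ be the largest level in $U$, so that $Q_i=\exists$.

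In both cases, Lemma 5.2(2) applies to each edge of $J$. It expresses any equality $f(a)=g(b)$ of values in $[n]$ between copies of the two ends, by a scheme whose bound copies have level above $i$.

Let $U_{\rho\tau}$, for $\rho,\tau\in[k]$, be the branch sets of the grid minor. Take one copy, with domain $[n]^2$, of each variable in a branch set. Impose the following conditions.

- A copy from $U_{\rho\tau}$ holds a pair of equal vertices if $\rho=\tau$, and a pair of adjacent vertices of $\Gamma$ if $\rho\ne\tau$. These are unary tests.
- Along each edge of $J$ inside a branch set, both coordinates agree.
- Along an edge from $U_{\rho\tau}$ to $U_{\rho,\tau+1}$, the first coordinates agree.
- Along an edge from $U_{\rho\tau}$ to $U_{\rho+1,\tau}$, the second coordinates agree.

The agreement conditions say that the first coordinate depends only on the row $\rho$, and the second only on the column $\tau$. The tests on the diagonal identify the vertex of row $\rho$ with that of column $\rho$. The remaining tests say that these $k$ vertices are pairwise adjacent. So the conditions are satisfiable exactly when $\Gamma$ has a $k$-clique.

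The number $p$ of agreement conditions does not depend on $n$. If $i=q$, their schemes have no bound copies. Otherwise $Q_{i+1}=\forall$, and Lemma 5.1(2) combines them into one scheme of load at most $p\,n^2(\lg n)^c$. This step adds the loads rather than multiplying them, which keeps the exponent of $n$ independent of $k$.

Conjoin the unary tests, and quantify the copies from $U$ existentially, in order of level. The resulting scheme has no free copies. It has size $O(\lg^{(h+1)}n)$ and load $O(n^3)$. Lemma 5.1(1) turns it into a sentence $\phi_n\in\mathrm{FO}(P,G)$ and a structure $\mathbf B_\Gamma$, with relations of arity at most two.

Only the unary adjacency tests depend on $\Gamma$, which gives (3). Each other test compares coordinates or bits, so the instance can be written down in time $O(n^7)$. In the graph-like case, finish by applying Lemma 6.2 to a mixed member with prefixed graph $(P,G)$. This preserves (1) and (3), multiplies the length by a constant, and gives an exponent $C$ that depends only on the arity bound. ∎

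**Remark 6.3.** The same argument recovers the graphical counterpart of Chen's dichotomy. If $\mathsf{sw}$ is bounded on $\mathcal G$, then Theorem 3.5 with $h=q$, together with Proposition 3.3, gives a fixed-parameter algorithm. If $\mathsf{sw}$ is unbounded, run Sections 5 and 6 with $G$ in place of $G_h$. A link along an edge is then a single test, so $\phi_n$ does not depend on $n$. Hence $\mathrm{FO}(\mathcal G)$ admits no dependence at all, unless $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$.

## 7. Discussion: graph-like sets of thickness two

We close by showing that the hierarchy already appears at thickness two. The upper bounds in this section cover non-prenex members as well.

Take variables $x_{i,j}$ for $i\ge1$ and $j\in[d]$. Let $\Psi_d$ contain the sentences in which each atom occurrence has one of two forms:

- $R(x_{i,j})$;
- $R(x_{i,j},x_{i,j+1})$, where the quantifier binding $x_{i,j+1}$ lies in the scope of the quantifier binding $x_{i,j}$.

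Put $\Psi_\infty=\bigcup_d\Psi_d$.

**Theorem 7.1.** The sets $\Psi_d$, for $2\le d\le\infty$, are computable and graph-like, and have arity and thickness at most two.

1. For finite $d$, the set $\Psi_d$ admits dependence $\exp_d(O(s))$. It does not admit dependence $\exp_d(o(s))$, unless $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$.
2. The set $\Psi_\infty$ admits no elementary dependence, unless $\mathsf{W[1]}\subseteq\mathsf{nu\text{-}FPT}$.
3. For no $w$ can the sentences of $\Psi_\infty$ be rewritten into equivalent sentences of width at most $w$ with elementary blow-up.

*Proof.* Computability is clear. Neither replacement nor the rules $(\alpha)$–$(\epsilon)$ change the order of the quantifiers that bind the variables of an atom occurrence. So the sets are graph-like.

For the thickness, consider an organized subformula of a sentence in $\Psi_d$ that begins with a quantifier on $x_{i,j}$. By induction, each member of its body is one of the following:

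- a literal on $x_{i,j}$ alone;
- a literal on $x_{i,j-1}$ and $x_{i,j}$;
- a quantified formula whose only free variable is $x_{i,j}$.

So the subformula has no free variable other than $x_{i,j-1}$. After quantifiers are renamed and merged, all the hypergraphs are therefore trees, and the thickness is at most two.

The set $\mathcal G(\Psi_d)$ contains the $(k,d)$-comb for every $k\ge3$. By Example 3.4, $\mathsf{thick}_{d-1}$ is unbounded on it. Theorems 4.3 and 4.4 now give all the lower bounds.

For the upper bound, fix $\phi\in\Psi_d$ of length $s$ and a structure $\mathbf B$. Let $\mathrm{col}(a)$ and $\mathrm{col}(a,b)$ be the sets of unary and binary symbols of $\phi$ that hold of $a$ and of $(a,b)$. Define

$$t_d(a)=\mathrm{col}(a),\qquad t_j(a)=\big(\mathrm{col}(a),\ \{(\mathrm{col}(a,b),t_{j+1}(b)):b\in B\}\big)\quad\text{for }j<d.$$

Each $t_j$ takes at most $\exp_d(O(s))$ values. After the values that occur are numbered, these maps can be computed in polynomial time.

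Evaluate $\phi$ recursively, keeping only the following data. For each free variable $x_{i,j}$, keep the $t_j$-value of its element. For each two variables that occur free together in an atom, keep the color of their pair of elements.

At a quantifier on $x_{i,j}$, no atom of the body has both $x_{i,j}$ and $x_{i,j+1}$ free in the body. If some atom has both $x_{i,j-1}$ and $x_{i,j}$ free there, then the possible new data are listed in the stored $t_{j-1}$-value. Otherwise they are the values of $t_j$ that occur in $\mathbf B$. So the stored data suffice.

The recursion has depth at most $s$ and branching $\exp_d(O(s))$. Since $d\ge2$, its total size is $\exp_d(O(s))$. ∎
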